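\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{float}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}
\algrenewcommand{\algorithmicrequire}{\textbf{Input:}}
\algrenewcommand{\algorithmicensure}{\textbf{Output:}}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{\Large\bf The Limits of Recognizing Convexity\\ in Flow Games with Arc Profits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiao, Zhang, and Fang characterized the convex maximum-flow games with one arc per player and recognized them in quadratic time.
We study how far these results extend when every arc carries a profit or a cost per unit of flow, still with one arc per player.
The characterization survives: the game is convex if and only if all profitable cycles can run at full capacity together.
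The cost of recognition, however, depends on the number $k$ of vertices at which revenue is collected.
Under the Strong Exponential Time Hypothesis, for every fixed $k\ge2$ and $\varepsilon>0$, convexity on networks with $m$ arcs cannot be decided in time $O(m^{k-\varepsilon})$.
We give an algorithm with running time $O(4^km^{k+4})$, so this exponent is tight up to an additive constant.
For unbounded $k$, the problem is strongly co-\textsf{NP}-complete.
The original maximum-flow model has no such barrier.
There we reduce the quadratic bound to linear time after sorting the capacities.
\end{abstract}

\section{Introduction}

In a convex cooperative game, enlarging a coalition never lowers what a further player adds to it.
Such a game has its Shapley value in the core~\cite{Shap71} and admits a population monotonic allocation scheme~\cite{Spru90}.
To use these guarantees, one must verify convexity from a description of the game, although its definition involves exponentially many inequalities.

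In a \emph{flow game}~\cite{KZ82b}, the players own the arcs of a network, and a coalition earns the maximum flow that its arcs can carry.
Xiao, Zhang, and Fang~\cite{XZF26} settled convexity for flow games with one arc per player.
They showed that it holds exactly when all source-to-sink paths can run at full capacity together.
A convex instance thus has at most $|E|$ paths, and listing them gives a test in time $O(|V|+|E|^2)$.
Their test is linear if the network is acyclic or is known to have no null arcs.

Games arising from more general network optimization problems also go back to Kalai and Zemel~\cite{KZ82a}.
We consider the case of a linear objective, in which some arcs earn revenue and the others have operating costs.
A fleet that alternates between paid trips and empty trips is an example.
Granot and Veinott~\cite{GV85} and Zhou, Jiang, and Shen~\cite{ZJS26} gave topological conditions under which arcs are complements for all numerical data.
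The latter also obtained refinements that use the data or a series-parallel topology.
Our question is whether the characterization and the algorithm of~\cite{XZF26} extend to an arbitrary given instance of this model.

The characterization extends in full, with profitable cycles in place of paths (Theorem~\ref{thm:characterization}).
Our main result is a limit on extending the algorithm.
Let $k$ be the number of vertices entered by an arc of positive profit, so that flow games have $k\le1$.
Under the Strong Exponential Time Hypothesis (SETH), no algorithm recognizes convexity in time $O(|E|^{k-\varepsilon})$ for any fixed $k\ge2$ and $\varepsilon>0$ (Theorem~\ref{thm:lower}).
This holds even when only $k$ arcs have positive profit, capacities take two values, and all data are polynomially bounded integers.
Conversely, $O(4^k|E|^{k+4})$ time suffices (Theorem~\ref{thm:upper}).
Under SETH, the best exponent therefore lies between $k$ and $k+4$.

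The lower bound uses costs and does not apply to flow games themselves.
For those, we recognize convexity on arbitrary networks in linear time once the arcs are sorted by capacity (Theorem~\ref{thm:linear}).
This is optimal for polynomially bounded integer capacities.

The closest complexity results concern negative cycles.
Arkin and Papadimitriou~\cite{AP85} proved that detecting them in mixed graphs is \textsf{NP}-hard.
Khachiyan et al.~\cite{KBBEG08} proved the same for deciding whether a list of negative cycles in a digraph omits one.
Hardness for unbounded $k$ is to be expected from these results, and our contribution is the dependence on $k$.
We obtain it from a gadget in which one revenue arc stores a choice among many values that can be read repeatedly.
Without that arc, the gadget is a \emph{funnel}~\cite{MMNS20}, the topology that~\cite{XZF26} identifies with convex flow games.
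The upper bound combines branching on path prefixes, as in Yen's algorithm~\cite{Yen71}, with an adaptation of Kir\'aly's method for digraphs whose negative cycles have two arcs~\cite{Kir14}.

Section~\ref{sec:preliminaries} defines the games.
Section~\ref{sec:main} proves the characterization, the lower bound, and the two upper bounds.
Section~\ref{sec:conclusion} discusses what remains open.

\section{Preliminaries}
\label{sec:preliminaries}

This section fixes the notation for games and networks.

\subsection{Cooperative Games}

A \emph{cooperative game} on a finite player set $E$ is a pair $(E,\gamma)$ with $\gamma:2^E\to\mathbb{R}$ and $\gamma(\emptyset)=0$.
It is \emph{convex} if
\[
\gamma(S\cup T)+\gamma(S\cap T)\ge\gamma(S)+\gamma(T)\qquad\text{for all }S,T\subseteq E.
\]
A \emph{null player} changes the value of no coalition, and deleting one does not affect convexity.
For nonempty $T\subseteq E$, the \emph{unanimity game} $\zeta_T$ has value one on the supersets of $T$ and zero elsewhere.
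Non-negative combinations of unanimity games are convex.

\subsection{Flow Games and Circulation Games}

A \emph{profit network} $D=(V,E;c,w)$ is a digraph with capacities $c:E\to\mathbb{R}_{>0}$ and unit profits $w:E\to\mathbb{R}$.
Loops and parallel arcs are allowed.
Its \emph{circulation game} $\Gamma_D=(E,\gamma)$ has one player for each arc, and
\[
\gamma(S)=\max\Bigl\{\sum_{e\in E}w(e)f(e): f\text{ is a circulation},\ 0\le f\le c,\ f(e)=0\ \forall e\notin S\Bigr\}.
\]
An arc with $w(e)>0$ is a \emph{revenue arc}, and its head is a \emph{revenue vertex}.
We write $m=|E|$ and discard isolated vertices, so that $|V|\le2m$.

In the \emph{flow game} on a network with source $s$ and sink $t$, the value $\gamma(S)$ is the maximum value of an $s$-$t$ flow using only arcs of $S$.
Arcs entering $s$ or leaving $t$ are null players and may be deleted.
Give profit one to the arcs entering $t$ and profit zero to the others, and then identify $s$ with $t$.
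This represents the flow game as a circulation game with at most one revenue vertex.
Its cycles of positive profit are the former $s$-$t$ paths.

Paths and cycles are directed and simple, and we regard them as arc sets.
The portion of $P$ from $u$ to $v$ is $P[u,v]$, and $\boldsymbol{\chi}_P$ is the incidence vector of $P$.
Set $w(P)=\sum_{e\in P}w(e)$ and $c(P)=\min_{e\in P}c(e)$.
An arc attaining this minimum is a \emph{bottleneck} of $P$.
A cycle $P$ is \emph{profitable} if $w(P)>0$.
Let $\mathcal{P}$ be the family of profitable cycles, and let $\mathcal{P}_S$ consist of those contained in $S$.

\begin{definition}[Fitting family]
A family $\mathcal{K}$ of cycles or paths \emph{fits} if
\[
\sum_{P\in\mathcal{K}:\,e\in P}c(P)\le c(e)\qquad\text{for every }e\in E.
\]
\end{definition}

For the family of all $s$-$t$ paths, this is the capacity sufficiency of~\cite{XZF26}.
In a family that fits, a bottleneck of one member lies on no other member.
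Such a family therefore has at most $m$ members.

\begin{lemma}\label{lem:bound}
Every coalition $S$ satisfies $\gamma(S)\le\sum_{P\in\mathcal{P}_S}c(P)w(P)$, with equality if and only if $\mathcal{P}_S$ fits.
\end{lemma}

\begin{proof}
Decompose an optimal circulation for $S$ as $\sum_Qz_Q\boldsymbol{\chi}_Q$ over the cycles $Q\subseteq S$.
Feasibility gives $0\le z_Q\le c(Q)$, which proves the inequality.
Equality forces $z_P=c(P)$ for all $P\in\mathcal{P}_S$, so $\mathcal{P}_S$ fits.
Conversely, if $\mathcal{P}_S$ fits, then $\sum_{P\in\mathcal{P}_S}c(P)\boldsymbol{\chi}_P$ is feasible and attains the bound.
\end{proof}

Running times refer to a random-access machine that adds and compares numerical data at unit cost.
SETH~\cite{IP01} asserts that for every $\delta>0$ there is a $q$ such that $q$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\delta)n})$.

\section{Characterizing and Recognizing Convex Circulation Games}
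\label{sec:main}

We begin by reducing convexity to the condition that $\mathcal{P}$ fits.
Since a fitting family is small, the difficulty lies in deciding whether a short list of profitable cycles is complete.
Both the lower bound and the algorithms address this question.

\subsection{Necessary Properties}

The proof in~\cite{XZF26} starts by showing that the non-null arcs form an acyclic network.
That step has no direct analogue here, and we use the graph of a polytope instead.
Call two distinct cycles \emph{adjacent} if their union contains no third cycle.

\begin{lemma}\label{lem:connected}
If $\mathcal{P}_S\ne\emptyset$, then the adjacency graph on $\mathcal{P}_S$ is connected.
\end{lemma}

\begin{proof}
Let $\Pi_S$ be the polytope of non-negative circulations supported on $S$ whose coordinates sum to one.
Its vertices are the vectors $\boldsymbol{\chi}_P/|P|$ for cycles $P\subseteq S$.
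The smallest face containing the vertices of $P$ and $Q$ is $\Pi_{P\cup Q}$.
Hence adjacent cycles correspond to the edges of $\Pi_S$.
From any vertex, an edge path along which $w$ increases leads to the face maximizing $w$, and the graph of that face is connected.
If the initial vertex is profitable, so are all vertices of this path and of this face.
\end{proof}

\begin{proposition}[Pairwise adjacency]\label{prop:adjacent}
If $\Gamma_D$ is convex, then any two distinct profitable cycles $P,Q$ are adjacent, and $\{P,Q\}$ fits.
\end{proposition}

\begin{proof}
We treat adjacent pairs first and then show that there are no others.
Let $P,Q\in\mathcal{P}$ be adjacent.
Since $P\cap Q$ contains no cycle, convexity gives
\[
\gamma(P\cup Q)\ge\gamma(P)+\gamma(Q)=c(P)w(P)+c(Q)w(Q).
\]
As $\mathcal{P}_{P\cup Q}=\{P,Q\}$, Lemma~\ref{lem:bound} shows that this pair fits.

Now suppose that some coalition contains two nonadjacent profitable cycles, and let $S$ be a minimal such coalition.
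The adjacency graph on $\mathcal{P}_S$ is connected but not complete.
It therefore has distinct nonadjacent members $Q,R$ with a common neighbor $P$.
Both $\{P,Q\}$ and $\{P,R\}$ fit, so a bottleneck $b$ of $P$ lies on neither $Q$ nor $R$.
Thus $S\setminus\{b\}$ contains $Q$ and $R$, contradicting minimality.
\end{proof}

\subsection{Structural Characterization}

\begin{theorem}\label{thm:characterization}
For every profit network $D$, the following are equivalent:
\begin{enumerate}[(i)]
\item \textbf{Convexity}: The game $\Gamma_D$ is convex.
\item \textbf{Capacity Sufficiency}: The family $\mathcal{P}$ fits.
\item \textbf{Cycle Dividends}: $\gamma=\sum_{P\in\mathcal{P}}c(P)w(P)\zeta_P$.
\end{enumerate}
\end{theorem}

\begin{proof}
(\emph{i}) $\implies$ (\emph{ii}):
We use the summation argument of~\cite[Proposition~5]{XZF26}.
Write $\mathcal{P}=\{P_1,\ldots,P_r\}$ and $U_i=P_1\cup\cdots\cup P_i$, with $U_0=\emptyset$.
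By Proposition~\ref{prop:adjacent}, $U_{i-1}$ contains no bottleneck of $P_i$, so $\gamma(P_i\cap U_{i-1})=0$.
Convexity gives $\gamma(U_i)\ge\gamma(U_{i-1})+c(P_i)w(P_i)$.
Hence $\gamma(E)\ge\sum_ic(P_i)w(P_i)$, and $\mathcal{P}$ fits by Lemma~\ref{lem:bound}.

(\emph{ii}) $\implies$ (\emph{iii}):
Each subfamily $\mathcal{P}_S$ fits, so Lemma~\ref{lem:bound} holds with equality for every $S$.

(\emph{iii}) $\implies$ (\emph{i}):
All coefficients $c(P)w(P)$ are positive.
\end{proof}

\subsection{Lower Bounds for Recognition}

We reduce from the following covering problem.
The input consists of positive integers $k,M,N$ and sets $C_{a,v}\subseteq[M]$ for $a\in[k]$ and $v\in[N]$, where $[n]=\{1,\ldots,n\}$.
A \emph{cover} is a tuple $(v_1,\ldots,v_k)$ with $\bigcup_aC_{a,v_a}=[M]$.

We first build a \emph{control digraph} $H$.
For every $a\in[k]$ and $v\in[N]$, it has the following arcs of \emph{type} $a$ and \emph{label} $v$:
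\begin{itemize}
\item one \emph{selection arc} from $(0,a-1,0)$ to $(0,a,0)$;
\item for each $j\in[M]$ and $b\in\{0,1\}$, one \emph{query arc} from $(j,a-1,b)$ to $(j,a,b')$, where $b'=1$ if $j\in C_{a,v}$ and $b'=b$ otherwise.
\end{itemize}
Identify $(0,k,0)$ with $(1,0,0)$, each $(j,k,1)$ with $(j+1,0,0)$ for $1\le j<M$, and $(M,k,1)$ with $(0,0,0)$.

A cycle of $H$ runs once through the rounds $j=0,\ldots,M$.
It contains one selection arc and $M$ query arcs of each type.
Round $j\ge1$ can be completed exactly when one of its arcs has a type $a$ and a label $v$ with $j\in C_{a,v}$.
Call a cycle \emph{consistent} if its arcs of equal type have equal labels.
Then $H$ has a consistent cycle if and only if a cover exists.

To enforce consistency, we replace all arcs of type $a$ by a single \emph{ladder}.
There are $L=(2M+1)N$ such arcs.
List them as $h_1,\ldots,h_L$ by non-decreasing label, placing each selection arc before the query arcs with the same label.
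The ladder has new vertices $x_0,\ldots,x_L$ and $y_0,\ldots,y_L$.
Put $W=kMN+1$, $\delta_1=1$, and $\delta_a=0$ for $a>1$.
The table lists the new arcs and their \emph{costs} $-w(e)$, where $1\le i\le L$ and $v$ is the label of $h_i$.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\hline
Name & Arc & Present & Cost\\
\hline
revenue arc & $x_0\to y_0$ & once & $-(2LW+MN+\delta_a)$\\
rails & $x_i\to x_{i-1}$, \ $y_{i-1}\to y_i$ & for every $i$ & $W$ each\\
straight rung & $y_i\to x_i$ & $h_i$ a query arc & $0$\\
slanted rungs & $y_i\to x_{i-1}$, \ $y_{i-1}\to x_i$ & $h_i$ a selection arc & $(L-i+1)W$ each\\
entry & $\operatorname{tail}(h_i)\to y_i$ & $h_i$ a query arc & $v$\\
entry & $\operatorname{tail}(h_i)\to y_i$ & $h_i$ a selection arc & $M(N-v)$\\
exit & $x_i\to\operatorname{head}(h_i)$ & for every $i$ & $0$\\
\hline
\end{tabular}
\end{center}

Every rung has capacity one, and every other arc has capacity $2L$.
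Let $D$ be the resulting profit network.
It has exactly $k$ revenue arcs and $m=\Theta(kMN)$ arcs in total.
All its data are integers of absolute value $O(m^2)$.

A \emph{passage} is a path inside one ladder from some $y_i$ to some $x_{i'}$, where $i,i'\ge1$.
If $h_i$ is a selection arc, the \emph{turn} at level $i$ is the passage
\[
y_i,\ x_{i-1},\ldots,x_0,\ y_0,\ldots,y_{i-1},\ x_i.
\]
It occupies all vertices of the ladder with index at most $i$.
The next proposition shows that a passage can collect the revenue in no other way.

\begin{proposition}[Rigidity of passages]\label{prop:passages}
Every passage in ladder $a$ is a single straight rung of cost zero, or is a turn of cost $-(MN+\delta_a)$, or has cost at least $W$.
\end{proposition}

\begin{proof}
The revenue arc is the only ladder arc from an $x$-vertex to a $y$-vertex.
A passage avoiding it consists of one rung and possibly some rails.
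Unless it is a single straight rung, its cost is at least $W$.

A passage containing the revenue arc has the form
\[
y_i,\ldots,y_p,\ \ x_{p'},\ldots,x_0,\ \ y_0,\ldots,y_q,\ \ x_{q'},\ldots,x_{i'},
\]
with $i\le p$ and $i'\le q'$.
Its vertices are distinct, so $q<i$ and $p'<i'$.
A rung changes the index by at most one, and therefore
\[
q'\le q+1\le i\le p\le p'+1\le i'\le q'.
\]
Equality holds throughout.
The two rungs are thus $y_i\to x_{i-1}$ and $y_{i-1}\to x_i$, and the passage is the turn at level $i$.
Its cost is
\[
2(L-i+1)W+2(i-1)W-(2LW+MN+\delta_a)=-(MN+\delta_a).\qedhere
\]
\end{proof}

Call a cycle of $D$ \emph{local} if it lies inside one ladder, and \emph{global} if it contains a vertex of $H$.
Every cycle is of exactly one of these kinds.

\begin{proposition}[Global cycles]\label{prop:global}
The network $D$ has a profitable global cycle if and only if a cover exists.
Every profitable global cycle contains a straight rung.
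\end{proposition}

\begin{proof}
We project a profitable global cycle $R$ to $H$ and compute its cost.
The vertices of $H$ divide $R$ into pieces, each consisting of an entry, a passage, and an exit.
Each ladder contributes at most one turn, so the turns have total cost at least $-(kMN+1)=-W$.
All other passages, entries, and exits have non-negative cost.
Since $R$ has negative cost, Proposition~\ref{prop:passages} shows that every passage of $R$ is a turn or a straight rung.

Each piece therefore uses the entry and the exit of the same arc of $H$, and these arcs form a cycle of $H$.
This cycle has query arcs, so $R$ has a straight rung.
Let $v_a$ be the label of its selection arc of type $a$, and let $u_{a,1},\ldots,u_{a,M}$ be the labels of its query arcs of type $a$.
The straight rungs of $R$ in ladder $a$ are vertex-disjoint from its turn, so they lie at higher levels.
Hence $u_{a,j}\ge v_a$ for all $a$ and $j$.
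The cost of $R$ is
\begin{equation}\label{eq:cost}
\sum_{a=1}^k\Bigl(M(N-v_a)-MN-\delta_a+\sum_{j=1}^Mu_{a,j}\Bigr)
=\sum_{a=1}^k\sum_{j=1}^M(u_{a,j}-v_a)-1.
\end{equation}
The differences are non-negative integers, so they all vanish.
The cycle of $H$ is consistent, and a cover exists.

Conversely, take a consistent cycle of $H$.
Replace each of its arcs by the corresponding entry, turn or straight rung, and exit.
A selection arc precedes the query arcs with the same label, so these passages are vertex-disjoint.
We obtain a cycle of $D$, whose cost is $-1$ by~\eqref{eq:cost}.
\end{proof}

\begin{proposition}[Reduction]\label{prop:reduction}
The game $\Gamma_D$ is convex if and only if no cover exists.
\end{proposition}

\begin{proof}
A local cycle consists of a revenue arc, one rung, and the rails between them.
It is determined by its rung and has capacity one.
Since a ladder has at most $2L$ rungs, the family of all local cycles fits.
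If no cover exists, this family contains $\mathcal{P}$ by Proposition~\ref{prop:global}, and Theorem~\ref{thm:characterization} gives convexity.

If a cover exists, some profitable global cycle contains a straight rung $y_i\to x_i$ of a ladder $a$.
The local cycle through this rung has cost $2iW-(2LW+MN+\delta_a)<0$.
Two profitable cycles of capacity one now share an arc of capacity one.
Thus $\mathcal{P}$ does not fit, and $\Gamma_D$ is not convex.
\end{proof}

\begin{theorem}[Lower bounds]\label{thm:lower}
The following statements hold even for profit networks with two capacity values and integer data of absolute value $O(m^2)$.
\begin{enumerate}[(i)]
\item Assume SETH, and fix $k\ge2$ and $\varepsilon>0$.
Convexity of circulation games with $k$ revenue arcs cannot be decided in time $O(m^{k-\varepsilon})$.
\item Deciding non-convexity is \textsf{W[2]}-hard when parameterized by the number of revenue arcs.
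\item With no bound on this number, deciding convexity is strongly co-\textsf{NP}-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
For (\emph{i}), we split the variables as in~\cite{PW10}.
We may assume $\varepsilon<1$.
Given a CNF formula with $n$ variables and $M$ clauses, add fewer than $k$ dummy variables and form $k$ blocks of equal size.
Each block has $N=2^{\lceil n/k\rceil}$ assignments.
Let $C_{a,v}$ be the set of clauses satisfied by assignment $v$ of block $a$.
A cover exists exactly when the formula is satisfiable.
The network $D$ has $O(MN)$ arcs and can be built in time $N(n+M)^{O(1)}$.
By Proposition~\ref{prop:reduction}, an $O(m^{k-\varepsilon})$ convexity test decides satisfiability in time $2^{(1-\varepsilon/k)n}(n+M)^{O(1)}$.
This contradicts SETH.

For (\emph{ii}) and (\emph{iii}), take a graph on the vertex set $[N]$ and an integer $k\le N$.
Put $M=N$, and let $C_{a,v}$ be the closed neighborhood of $v$.
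A cover exists exactly when the graph has a dominating set of size at most $k$.
This problem is \textsf{NP}-hard, and it is \textsf{W[2]}-hard with parameter $k$~\cite{DF95}.
The construction of $D$ takes polynomial time and preserves $k$.
Finally, two coalitions violating convexity form a certificate that can be checked by linear programming, so the problem belongs to co-\textsf{NP}.
\end{proof}

The $k$ revenue arcs of $D$ have distinct heads, so the theorem also holds with $k$ counting revenue vertices.

\subsection{Recognizing Convex Circulation Games}

We now show that the exponent in Theorem~\ref{thm:lower} is nearly attained.
The algorithm extends a fitting list of profitable cycles one cycle at a time.
We first handle a list of vertex-disjoint cycles, following the treatment of negative trees in~\cite{Kir14}.

\begin{lemma}\label{lem:disjoint}
Given vertex-disjoint profitable cycles $P_1,\ldots,P_r$ in a profit network, one can find a further profitable cycle, or determine that none exists, in time $O(2^rm^3)$.
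\end{lemma}

\begin{proof}
Let $U=P_1\cup\cdots\cup P_r$.
The Bellman--Ford algorithm finds a profitable cycle avoiding $V(U)$ if there is one, so assume that there is none.
A \emph{connector} is a nonempty walk with both ends in $V(U)$, no internal vertex in $V(U)$, and no arc in $U$.
A \emph{tour} is a closed walk $Q_1J_1\cdots Q_pJ_p$ with $p\ge1$, where each $J_i$ is a connector and $Q_1,\ldots,Q_p$ are paths in distinct listed cycles.
These paths may be single vertices.
A tour misses an arc of every listed cycle.
Decomposing a tour of positive profit therefore yields a further profitable cycle.

Conversely, suppose that a further profitable cycle exists, and choose one, $R$, with the fewest arcs outside $U$.
Let $P_i$ share a vertex with $R$.
Cut $R$ at the vertices of $P_i$, and call the pieces that are not arcs of $P_i$ \emph{ears}.
Every ear begins with an arc outside $U$, because the listed cycles are vertex-disjoint.
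Suppose that there are $q\ge2$ ears.
Each has distinct ends, and closing it along $P_i$ gives a cycle.
Call these cycles $R_1,\ldots,R_q$.
The vector $\sum_j\boldsymbol{\chi}_{R_j}-\boldsymbol{\chi}_R$ satisfies flow conservation and is supported on $P_i$, so it equals $\lambda\boldsymbol{\chi}_{P_i}$.
Evaluating it on an arc of $P_i\setminus R$ gives $\lambda\ge0$.
Hence
\[
\sum_jw(R_j)=w(R)+\lambda w(P_i)>0,
\]
and some $R_j$ is profitable.
It has at least one arc outside $U$, but fewer than $R$, a contradiction.
Thus $R$ meets each listed cycle in at most one path, and $R$ is a tour.

It remains to find a tour of maximum profit.
No profitable cycle avoids $V(U)$, so the Floyd--Warshall algorithm finds a best connector for every pair of ends in time $O(m^3)$.
Within the same bound, we find for all $u,v\in V(U)$ a best walk $QJ$ from $u$ to $v$, where $Q$ is a path in the listed cycle through $u$ and $J$ is a connector.
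We join these walks by dynamic programming.
A state records the initial vertex, the current vertex, and the set of listed cycles already used.
There are $O(2^rm^2)$ states, each with $O(m)$ transitions.
\end{proof}

Let $\mathcal{K}\subseteq\mathcal{P}$ be a family that fits, and fix a bottleneck $b_P$ of each $P\in\mathcal{K}$.
For a vertex $z$ of $P$, the \emph{stem} of $P$ at $z$ is the path in $P$ from $z$ to the tail of $b_P$.
Let $T_z$ be the union of $\{z\}$ and all stems at $z$.
It contains none of the arcs $b_P$, since $b_P$ lies neither on the stem of $P$ nor on another member of $\mathcal{K}$.

\begin{lemma}\label{lem:stems}
If $\Gamma_D$ is convex, then $T_z$ is an out-tree rooted at $z$.
\end{lemma}

\begin{proof}
Let $v\ne z$ lie on the stems of distinct $P,Q\in\mathcal{K}$.
The closed walk $P[z,v]Q[v,z]$ avoids $b_P$ and uses $b_Q$ once.
By Proposition~\ref{prop:adjacent}, it decomposes into copies of $P$ and $Q$.
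It must therefore be a single copy of $Q$, so $P[z,v]=Q[z,v]$.
Thus any two stems agree up to each common vertex.
\end{proof}

When $T_z$ is an out-tree, a \emph{restriction at $z$} is one of the following at most $m+1$ operations.
Either delete $z$, or choose an arc $e\notin T_z$ whose tail lies in $T_z$.
In the latter case, let $Q$ be the tree path from $z$ to that tail, and delete every arc outside $Q\cup\{e\}$ that leaves a vertex of $Q$.

\begin{algorithm}[H]
\caption{Recognizing convex circulation games}\label{alg:general}
\small
\begin{algorithmic}[1]
\Require A profit network $D$
\Ensure Whether $\Gamma_D$ is convex
\State $\mathcal{K}\gets\emptyset$
\While{$\mathcal{K}$ fits and $T_z$ is an out-tree for every revenue vertex $z$}
  \For{each subnetwork of $D$ given by one restriction at every revenue vertex}
    \State While two surviving members of $\mathcal{K}$ leave a vertex by different arcs, branch on which of these two arcs to delete\label{line:branch}
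    \State In each final branch, apply Lemma~\ref{lem:disjoint} to the surviving members of $\mathcal{K}$
  \EndFor
  \State \textbf{if} no cycle was found \textbf{then} \Return \textsc{Yes}
  \State Add one of the cycles found to $\mathcal{K}$
\EndWhile
\State \Return \textsc{No}
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
On a profit network with $k$ revenue vertices, Algorithm~\ref{alg:general} decides convexity in time $O(4^km^{k+4})$.
\end{theorem}

\begin{proof}
An answer \textsc{No} is correct by Theorem~\ref{thm:characterization} and Lemma~\ref{lem:stems}.
We show that each iteration finds a member of $\mathcal{P}\setminus\mathcal{K}$ whenever one exists.

Every cycle $R$ survives some restriction at $z$.
If $R$ avoids $z$, delete $z$.
Otherwise, follow $R$ from $z$ and let $e$ be its first arc outside $T_z$.
Moreover, $R$ uses at most one of the two arcs in any branching step of line~\ref{line:branch}.
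Hence $R$ survives in some final branch.
Two distinct cycles with a common vertex leave some common vertex by different arcs.
The surviving members in a final branch are therefore vertex-disjoint, and Lemma~\ref{lem:disjoint} applies.
Any cycle that it returns lies outside $\mathcal{K}$, and it returns one in some branch unless $\mathcal{K}=\mathcal{P}$.
An answer \textsc{Yes} is thus correct by Theorem~\ref{thm:characterization}.

For the running time, suppose that $P\in\mathcal{K}$ passes through $z$ and survives the restriction given by $e$.
Starting from $z$, it must follow the tree path to the tail of $e$ and then use $e$.
Its first arc outside $T_z$ is $b_P$, so $e=b_P$.
Thus at most one member through $z$ survives.
Every profitable cycle contains a revenue vertex, so at most $k$ members survive all restrictions.
Each branching step destroys at least one of them, giving at most $2^k$ final branches.
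An iteration therefore takes $(m+1)^k\cdot2^k\cdot O(2^km^3)$ time, which also covers the tests on $\mathcal{K}$ and the trees.
There are at most $m+1$ iterations, and $(m+1)^k\le3m^k$ because $k\le m$.
\end{proof}

\subsection{Recognizing Convex Flow Games}

We return to a flow network $D$ with separate terminals $s$ and $t$.
Delete all loops, all arcs entering $s$, and all arcs leaving $t$.
The network may still have cycles and other null arcs.
By~\cite{XZF26}, or by Theorem~\ref{thm:characterization}, the game is convex exactly when the family of all $s$-$t$ paths fits.
We construct a candidate for this family greedily and then test whether it is complete.

Scan the arcs by non-increasing capacity.
Maintain an out-tree on the set $X$ of vertices reachable from $s$ by accepted arcs, and an in-tree on the set $Y$ of vertices that reach $t$ by accepted arcs.
An arc $(u,v)$ is declared a \emph{link} if $u\in X$ and $v\in Y$ when it is scanned.
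Otherwise it is accepted, and the trees are extended as needed.
The accepted arcs never contain an $s$-$t$ path, so $X\cap Y=\emptyset$.
Each link $e=(u,v)$ defines a \emph{listed path} $P_e$, consisting of the tree path from $s$ to $u$, the arc $e$, and the tree path from $v$ to $t$.

\begin{lemma}\label{lem:greedy}
Every $s$-$t$ path contains a link.
The flow game is convex if and only if the listed paths fit and every $s$-$t$ path is listed.
\end{lemma}

\begin{proof}
The first claim holds because the accepted arcs contain no $s$-$t$ path.
The two conditions imply convexity by Theorem~\ref{thm:characterization}.
Conversely, suppose that the family of all $s$-$t$ paths fits.
A link $e$ is scanned after the other arcs of $P_e$, so it is a bottleneck of $P_e$ and lies on no other $s$-$t$ path.
Since every $s$-$t$ path contains a link, all of them are listed.
\end{proof}

If there are no links, the game is zero and hence convex.
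Otherwise, let $F$ be the union of the listed paths, and put $A=V(F)\cap X$ and $B=V(F)\cap Y$.
Thus $F$ consists of an out-tree on $A$, an in-tree on $B$, and the links.
Let $p(v)$ be the number of listed paths through $v$.
Fix a linear order $\prec$ on $A\cup B$ in which $p$ is non-increasing and every tree vertex precedes its children.

For $y\in A\setminus\{s\}$, let $a_y$ be the tree arc entering $y$.
Let $D_y$ be obtained from $D$ by deleting all $x\in B$ with $x\prec y$.
Call $y$ \emph{protected} if every $s$-$y$ path in $D_y$ ends with $a_y$.
Symmetrically, $x\in B\setminus\{t\}$ is protected if every $x$-$t$ path avoiding all $y\in A$ with $y\prec x$ begins with the tree arc leaving $x$.

\begin{proposition}[Completeness test]\label{prop:protected}
Every $s$-$t$ path is listed if and only if every vertex of $F$ other than $s$ and $t$ is protected.
\end{proposition}

\begin{proof}
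Suppose that these vertices are protected, and let $Q$ be an $s$-$t$ path.
We show by induction along $\prec$ that $Q[s,y]$ is a tree path for every $y\in A$ on $Q$, and that $Q[x,t]$ is a tree path for every $x\in B$ on $Q$.
This is trivial for the terminals.
Consider $y\in A\setminus\{s\}$ on $Q$.
If $x\in B$ lies on $Q$ and $x\prec y$, then only vertices of $B$ follow $x$ on $Q$.
Hence $Q[s,y]$ lies in $D_y$ and ends with $a_y$.
The induction hypothesis for the parent of $y$ completes the step, and the step for $B$ is symmetric.
Applying the claim to the ends of a link $e\in Q$ gives $Q=P_e$.

Conversely, suppose that some vertex is not protected.
By symmetry, assume that it is $y\in A$.
Let $Q$ be an $s$-$y$ path in $D_y$ that does not end with $a_y$.
Its last arc is outside $F$.
Let $x$ be the tail of its first arc outside $F$, so that $Q[s,x]$ lies in $F$ and avoids $y$.

We choose a listed path $P$ through $y$.
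If $x\in A$, any such path will do.
If $x\in B$, then $y\prec x$, so $p(y)\ge p(x)$.
In this case $Q[s,x]$ extends to a listed path through $x$ that avoids $y$.
Consequently some listed path through $y$ avoids $x$, and we take it as $P$.

The paths $Q[s,x]$ and $P[y,t]$ are vertex-disjoint.
Indeed, a common vertex in $A$ would be a descendant of $y$, which would put $y$ on $Q[s,x]$.
A common vertex in $B$ would require $x\in B$ and would have $x$ on its tree path to $t$, which would put $x$ on $P$.
Let $z$ be the first vertex of $Q$ on $P[y,t]$.
Then $Q[s,z]P[z,t]$ is an $s$-$t$ path.
Since $z$ comes after $x$ on $Q$, this path has an arc outside $F$ and is not listed.
\end{proof}

We test protection by contracting strongly connected sets, as in Tarjan's reducibility test~\cite{Tar74}.
We use the following result of Gabow and Tarjan~\cite{GT85}.
If a rooted tree on $n$ vertices is given in advance, and every union joins the set of a vertex to the set of its parent, then $q$ union and find operations take $O(n+q)$ time.

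\begin{theorem}[Flow games]\label{thm:linear}
Given any flow network with its arcs sorted by capacity, convexity of its flow game with one arc per player can be decided in time $O(|V|+|E|)$.
For unsorted input, $O(|V|+|E|\log|E|)$ time suffices, and $O(|V|+|E|)$ time suffices if the capacities are integers bounded by a fixed polynomial in $|E|$.
\end{theorem}

\begin{proof}
We implement Lemma~\ref{lem:greedy} and Proposition~\ref{prop:protected}.
The greedy scan is linear because each vertex joins a tree at most once.
Subtree sums give the numbers $p(v)$ and the total capacity of the listed paths through each tree arc.
They therefore decide whether the listed paths fit.
A stable bucket sort of a parent-first order gives $\prec$.
It remains to test the vertices of $A\setminus\{s\}$, since those of $B\setminus\{t\}$ are handled in the reversed network.

Process these vertices $y$ in decreasing order of $\prec$, and stop at the first failure.
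Let $G_y$ be the part of $D_y$ reachable from $s$.
These graphs grow during the process, and all contain the tree on $A$.
One preliminary search, resumed whenever a vertex of $B$ is restored, determines when each arc first appears.
It also extends the tree on $A$ to an out-tree $\mathcal{T}$ whose restriction to each $G_y$ is a spanning tree.
This takes linear time.

Let $Z_y$ be the set of vertices that reach $y$ in $G_y-a_y$.
Then $y$ is protected exactly when $s\notin Z_y$.
Suppose that this holds.
The parent in $\mathcal{T}$ of each vertex of $Z_y\setminus\{y\}$ belongs to $Z_y$.
Hence $Z_y$ spans a subtree of $\mathcal{T}$ rooted at $y$ and induces a strongly connected subgraph.
A vertex $y'\in A$ with $y'\prec y$ is not a descendant of $y$, so $y'\notin Z_y$.
Thus $Z_y$ remains strongly connected in $G_{y'}-a_{y'}$, and we may contract it for all subsequent tests.

For each contracted set, including singletons, keep a list of the arcs whose heads lie in it and that have not been discarded.
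A newly appearing arc is placed in its list by one find operation.
We compute $Z_y$ by searching backward from $y$ through these lists, skipping $a_y$.
Every other arc examined has both ends in $Z_y$ and is discarded.
After a successful test, we unite the sets reached along the arcs of $\mathcal{T}$ and give the new set the list $\{a_y\}$.
Each arc is skipped at most once and discarded at most once.
The tests thus use $O(|V|+|E|)$ elementary, union, and find operations, and they take linear time by~\cite{GT85}.

The bounds for unsorted input follow from merge sort and radix sort.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

With one arc per player, convexity has the same meaning under every linear objective: profitable cycles do not compete for capacity.
A convex instance consequently has few profitable cycles.
The expensive step is to confirm that none has been overlooked.
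For maximum flow this takes linear time after sorting.
With costs and a fixed number $k\ge2$ of revenue vertices, its exponent is $k+O(1)$ under SETH.

Our bounds leave a gap of four in this exponent.
Closing it would be of particular interest for small $k$.
It also remains open whether flow games with arbitrary real capacities can be tested in linear time without sorting.

\end{document}
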